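# Nondegenerate Solutions and Gap Function Error Bounds in Variational Inequalities over Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferris and Pang proved that a solvable monotone affine variational inequality over a polyhedron has a nondegenerate solution exactly when its gap function provides a Lipschitzian error bound. We determine the form that this equivalence takes for a continuous pseudomonotone mapping on an arbitrary closed convex subset of $R^n$. Call a solution *fully nondegenerate* if it is nondegenerate and lies in the relative interior of a quasi-polyhedral face; on a polyhedron the second requirement is automatic. We prove that such a solution exists if and only if, near some solution, the natural residual is bounded by a multiple of a truncated gap function. The truncation is unnecessary on bounded sets. For locally Lipschitz mappings, this yields a criterion for the truncated gap function to provide a local error bound at some solution. For monotone affine mappings with a nonempty bounded solution set, a fully nondegenerate solution exists if and only if the gap function itself provides such a bound. An application to semidefinite programming is given.

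**Key Words.** Variational inequalities, nondegenerate solutions, gap function, error bounds, weak sharp minima, quasi-polyhedral faces.

## 1 Introduction

Strict complementarity is a property of a single solution, yet it can govern how fast a merit function grows around the whole solution set. Goldman and Tucker [10] showed that every solvable linear program has a strictly complementary primal-dual solution. Mangasarian [15] showed that if a monotone linear complementarity problem has a strictly complementary solution, then a multiple of the complementarity gap bounds the distance from a feasible point to the solution set. Ferris and Mangasarian [8] connected these facts with minimum principle sufficiency and with weak sharp minima, whose general theory is developed in [2]. A geometric form of strict complementarity, called nondegeneracy, was used by Dunn [6], Robinson [20], and Burke and Moré [3].

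Ferris and Pang [9, Theorem 1] brought these notions together for a solvable monotone affine variational inequality over a polyhedron $C$. Let $S$ be its solution set and $g$ its gap function. They proved that a nondegenerate solution exists if and only if, for some $\gamma>0$,

$$\operatorname{dist}(x\mid S)\le \gamma\, g(x)\quad\text{for all }x\in C. \tag{1}$$

Inequality (1) says that $S$ is a set of weak sharp minima of $g$. They also proved that (1) is equivalent to a simplified representation of $S$ and to a restricted minimum principle sufficiency. Their argument rests on linear programming duality and Hoffman's bound [12], so it needs both an affine mapping and a polyhedral set.

Later work on nonlinear variational inequalities has concentrated on a different property. Marcotte and Zhu [16] studied a geometric notion of weakly sharp solutions and related it to the dual gap function. Liu and Wu [13] related that notion to $g$, using conditions under which the mapping is constant on the solutions. This weak sharpness is not necessary for (1): it fails for the identity mapping on $[-1,1]$, where (1) holds.

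For nonpolyhedral sets, strict complementarity has mainly served as a sufficient condition. Under it, Ding and Udell [5] obtain square-root error bounds for second-order cone and semidefinite programs, and Lipschitzian bounds when the dual slack is zero or interior; see also Sturm [21] and Pataki [17]. The function $g$ remains of interest as the stopping criterion of Frank–Wolfe methods for nonlinear variational inequalities [11]. We know of no earlier extension of the Ferris–Pang equivalence to general nonlinear monotone mappings or to general convex sets.

Read literally, the equivalence fails in both settings. Nondegeneracy does not imply (1) on a disk, and (1) does not imply nondegeneracy for a monotone quadratic mapping on an orthant. We show that an exact equivalence nevertheless holds for every continuous pseudomonotone mapping on every closed convex set. We strengthen nondegeneracy to *full nondegeneracy*, truncate the gap function, and compare it with the natural residual. For affine problems over polyhedra the two kinds of nondegeneracy coincide, and the natural residual is locally equivalent to $\operatorname{dist}(\cdot\mid S)$ [19, 14].

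The equivalence is Theorem 1. Its main content is that full nondegeneracy is necessary, which requires no differentiability, constraint qualification or boundedness. Theorems 2 and 3 derive criteria for error bounds, and Theorem 3 contains the equivalence of (1) with the existence of a nondegenerate solution proved in [9]. For nonpolyhedral sets our bounds are in general local, or else concern the affine hull of $S$. An example shows that this restriction cannot be removed.

## 2 Definitions and Review

Throughout, $C\subseteq R^n$ is a nonempty closed convex set and $F:C\to R^n$ is continuous. The problem VI $(F,C)$ asks for $x\in C$ with $F(x)^T(z-x)\ge0$ for all $z\in C$, and $S$ denotes its solution set. The mapping $F$ is *monotone* if $(F(y)-F(x))^T(y-x)\ge0$ for all $x,y\in C$. It is *pseudomonotone* if, for $x,y\in C$,

$$F(x)^T(y-x)\ge0\ \Rightarrow\ F(y)^T(y-x)\ge0 .$$

Norms are Euclidean, $\mathcal B$ is the closed unit ball, and $\Pi$ is the projection onto $C$. We write $N_C(x)$ and $T_C(x)$ for the normal and tangent cones, and $Q^*$ for the dual of a cone $Q$. Recall that $\Pi$ is nonexpansive and that $\Pi(y+v)=y$ exactly when $v\in N_C(y)$.

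For $x\in S$, the exposed face and the critical cone are

$$\Omega(x)\equiv\{z\in C\mid F(x)^T(z-x)=0\},\qquad K(x)\equiv T_C(x)\cap F(x)^\perp .$$

The solution $x$ is *nondegenerate* if $-F(x)\in\operatorname{ri}N_C(x)$. Equivalently, $K(x)$ is a subspace [20, Lemma 2.1].

**Definition 1** *A solution $\bar x$ is* fully nondegenerate *if*

$$\bar x+F(\bar x)\in\operatorname{int}\big(\Omega(\bar x)-N_C(\bar x)\big). \tag{2}$$

Condition (2) is modeled on [9, Proposition 1(i)], with the exposed face in place of the smallest face containing $\bar x$.

**Proposition 1** *For $\bar x\in S$, the following are equivalent:*

*(i) $\bar x$ is fully nondegenerate;*

*(ii) $h=0$ is the only solution of the system*

$$h\in K(\bar x),\qquad h^T(z-\bar x)\ge0\ \text{ for all }z\in\Omega(\bar x); \tag{3}$$

*(iii) $\bar x$ is nondegenerate, $\bar x\in\operatorname{ri}\Omega(\bar x)$, and $\dim\Omega(\bar x)+\dim N_C(\bar x)=n$.*

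*When these hold, $U\equiv\operatorname{aff}\Omega(\bar x)-\bar x$ and $V\equiv\operatorname{span}N_C(\bar x)$ are orthogonal complements, and*

$$N_C(\bar x)\subseteq N_C(y)\quad\text{for all }y\in\Omega(\bar x). \tag{4}$$

*If $C$ is polyhedral, every nondegenerate solution is fully nondegenerate.*

**Proof** Put $A_1=\Omega(\bar x)-\bar x$, $A_2=N_C(\bar x)+F(\bar x)$ and $K=K(\bar x)$. Both $A_1$ and $A_2$ are convex and contain $0$. Since $N_C(\bar x)$ is a cone containing $-F(\bar x)$, we have $\operatorname{span}A_2=V$ and

$$K=\{h\mid h^Ta\le0\text{ for all }a\in A_2\}.$$

Let $P$ be the closed cone generated by $A_1$. Then $P\subseteq K$, and the solution set of (3) is $K\cap P^*$.

Condition (i) says that $0\in\operatorname{int}(A_1-A_2)$. It fails exactly when some nonzero linear function is nonnegative on $A_1$ and nonpositive on $A_2$. Hence (i) and (ii) are equivalent.

Next, a closed convex cone $Q$ with $Q\cap Q^*=\{0\}$ is a subspace. Indeed, the convex cone $Q+Q^*$ is then dense, so it equals $R^n$. For $u\in Q$, write $-u=u_1+u_2$ with $u_1\in Q$ and $u_2\in Q^*$. Then $-u_2\in Q$, which forces $u_2=0$, and so $-u\in Q$.

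Assume (ii). Both $P\cap P^*$ and $K\cap K^*$ lie in $K\cap P^*=\{0\}$, so $P$ and $K$ are subspaces. From $P\subseteq K$ and $K\cap P^\perp=\{0\}$ we get $P=K$. The closed cones generated by $A_1$ and $A_2$ are therefore $K$ and $K^\perp$. It follows that $0\in\operatorname{ri}A_1\cap\operatorname{ri}A_2$ and that (iii) holds.

Assume (iii). Since $a_1^Ta_2\le0$ on $A_1\times A_2$ and $0\in\operatorname{ri}A_1$, the subspaces $U$ and $V$ are orthogonal. By the dimension condition they are complementary. This gives (i) and (4).

Finally, $P=K$ when $C$ is polyhedral, so in that case (ii) holds whenever $K$ is a subspace. $\square$

In the terminology of Burke and Moré [3], statement (iii) says that $\bar x$ is nondegenerate and lies in the relative interior of a *quasi-polyhedral* face. They used this hypothesis to obtain finite identification of faces.

We compare three residuals. For $x\in C$, let

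$$\begin{aligned}
g(x)&\equiv\sup\{F(x)^T(x-z): z\in C\},\\
g_1(x)&\equiv\max\{F(x)^T(x-z): z\in C,\ \|z-x\|\le1\},\\
r(x)&\equiv\|x-\Pi(x-F(x))\| .
\end{aligned}$$

These are the gap function, the truncated gap function and the natural residual. Each is nonnegative and vanishes exactly on $S$. The function $g_1$ is a standard criticality measure in trust-region methods [4], and related localized gaps appear in [1].

We write $\phi\lesssim\psi$ *on* a set $X\subseteq C$ if $\phi\le\gamma\psi$ on $X$ for some $\gamma>0$. We write $\phi\lesssim\psi$ *near* a point or a set if this holds on the intersection of $C$ with a neighborhood of that point or set.

**Proposition 2** *Let $x\in C$.*

*(i) $g_1(x)\le g(x)$. If $C$ is bounded, then $g(x)\le\max(1,\operatorname{diam}C)\,g_1(x)$.*

*(ii) $g_1(x)\le(1+\|F(x)\|)\,r(x)$.*

*(iii) There is $p\in R^n$ with $\|p\|\le g_1(x)$ and $\sup_{z\in C}(F(x)+p)^T(x-z)\le g_1(x)$.*

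**Proof** Moving $z\in C$ toward $x$ shows that

$$F(x)^T(x-z)\le\max(1,\|z-x\|)\,g_1(x), \tag{5}$$

and (i) follows.

For (ii), let $y=\Pi(x-F(x))$. For $z\in C$ with $\|z-x\|\le1$,

$$F(x)^T(y-z)\le(y-x)^T(z-y)\le(y-x)^T(z-x)\le r(x).$$

Now add the inequality $F(x)^T(x-y)\le\|F(x)\|\,r(x)$.

For (iii), let $\hat z$ attain the maximum defining $g_1(x)$. The ball constraint holds strictly at $x\in C$, so there is a multiplier $\mu\ge0$ with

$$\mu(1-\|\hat z-x\|)=0,\qquad -F(x)-\mu(\hat z-x)\in N_C(\hat z).$$

Put $p=\mu(\hat z-x)$, so that $\|p\|=\mu$. The supremum in (iii) is attained at $\hat z$ and equals $g_1(x)-\mu$. It is nonnegative, so $\mu\le g_1(x)$. $\square$

## 3 Preliminary Results

From now on, $F$ is pseudomonotone and $S\ne\emptyset$. Then $S$ is closed and convex [7, Theorem 2.3.5], and

$$F(z)^T(z-x)\ge0\quad\text{for all }z\in C,\ x\in S. \tag{6}$$

Taking $z\in S$ in (6), we obtain

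$$F(x)^T(x'-x)=0,\quad x'\in\Omega(x),\quad -F(x)\in N_C(x')\qquad\text{for all }x,x'\in S. \tag{7}$$

We use repeatedly that a linear function with an extremum over $S$ at a point of $\operatorname{ri}S$ is constant on $S$. In particular, if $\bar x\in\operatorname{ri}S$ and $v\in N_C(\bar x)$, then $v^Tx$ is constant on $S$. Hence $N_C$ and $T_C$ are constant on $\operatorname{ri}S$.

The next two propositions are standard in nature. We include their short proofs.

**Proposition 3** *Let $y^k\in C$, $y^k\to x$, $h\in T_C(x)$ and $\varepsilon_k\downarrow0$. Then*

$$\Pi(y^k+\varepsilon_kh)=y^k+\varepsilon_kh+o(\varepsilon_k).$$

**Proof** Given $\eta>0$, choose $z\in C$ and $t>0$ with $\|h-t(z-x)\|\le\eta$. For large $k$, the point $y^k+\varepsilon_kt(z-y^k)$ lies in $C$. Hence $\operatorname{dist}(y^k+\varepsilon_kh\mid C)\le\varepsilon_k(\eta+t\|y^k-x\|)$. $\square$

**Proposition 4** *Let $B$ be a closed ball whose interior meets $S$. Let $F_k$ be continuous mappings that converge to $F$ uniformly on $C\cap B$. Then each VI $(F_k,C\cap B)$ has a solution $y^k$, and every cluster point of $\{y^k\}$ lies in $S$. Whenever $y^k\in\operatorname{int}B$, we have $-F_k(y^k)\in N_C(y^k)$. If $S\subseteq\operatorname{int}B$, this happens for all large $k$.*

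**Proof** A variational inequality with a continuous mapping on a nonempty compact convex set is solvable [7, Corollary 2.2.5], so $y^k$ exists. Any cluster point $x'$ solves VI $(F,C\cap B)$.

Take $\bar x\in S\cap\operatorname{int}B$. Then $F(x')^T(\bar x-x')\ge0$, and equality holds by (6). So $\bar x$, like $x'$, minimizes $z\mapsto F(x')^Tz$ over $C\cap B$. Being interior to $B$, it minimizes this function over $C$. Therefore $x'$ does too, and $x'\in S$. The remaining assertions are immediate. $\square$

The mapping $F$ need not be constant on $S$, so the critical cone may vary from one solution to another. The following result controls this variation.

**Proposition 5**

*(i) Every nonempty set $W\subseteq\operatorname{ri}S$ contains a point $\bar x$ such that $K(\bar x)\subseteq K(x)$ for all $x\in W$.*

*(ii) If $F$ is monotone, $x\in\operatorname{ri}S$ and $h\in K(x)$, then $F(x')^Th=0$ for all $x'\in S$.*

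**Proof** Let $x\in\operatorname{ri}S$ and $h\in K(x)$. By Proposition 3, $p_t\equiv\Pi(x+th)=x+th+o(t)$ as $t\downarrow0$. We claim that

$$F(p_t)^T(x'-p_t)=o(t)\quad\text{for every }x'\in S. \tag{8}$$

Write $x=\lambda x'+(1-\lambda)x''$ with $x''\in S$ and $0<\lambda<1$. Applying (6) to $x''$ and to $x'$ gives

$$F(p_t)^T(x-p_t)\le\lambda F(p_t)^T(x'-p_t)\le0 .$$

The left side is $-tF(x)^Th+o(t)=o(t)$, which proves (8).

(i) Let $x,x'\in\operatorname{ri}S$, and let $T$ be their common tangent cone. Suppose there are $h\in K(x)\setminus K(x')$ and $h'\in K(x')\setminus K(x)$. Then $F(x)^Th'>0$ and $F(x')^Th>0$. With $p'_t=\Pi(x'+th')$, estimate (8) gives

$$F(p_t)^T(p'_t-p_t)=F(p_t)^T(x'-p_t)+F(p_t)^T(p'_t-x')=tF(x)^Th'+o(t)>0$$

for small $t>0$. By symmetry, $F(p'_t)^T(p_t-p'_t)>0$. These two inequalities contradict pseudomonotonicity.

Thus the cones $K(x)$, $x\in\operatorname{ri}S$, are totally ordered by inclusion. Since $K(x)=T\cap\operatorname{span}K(x)$, a strict inclusion between two of them forces a strict inequality of dimensions. Choose $\bar x\in W$ with $\dim K(\bar x)$ least.

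(ii) By (7), monotonicity and (8),

$$tF(x')^Th+o(t)=F(x')^T(p_t-x')\le F(p_t)^T(p_t-x')=o(t).$$

So $F(x')^Th\le0$. The reverse inequality holds because $-F(x')\in N_C(x)$. $\square$

The last preliminary result passes from $g_1$ to $g$ in the affine case. The convex combination in its proof is a device of Robinson [18].

**Proposition 6** *Let $F(x)=q+Mx$ with $M$ positive semidefinite. Suppose that $S$ is bounded or $C$ is polyhedral. For every bounded $X\subseteq C$ there is $\kappa>0$ such that each $x\in X$ admits $\tilde x\in C$ with*

$$\|\tilde x-x\|+g(\tilde x)\le\kappa\,g_1(x).$$

**Proof** Let $\sigma_C$ be the support function of $C$, and put

$$\psi(x,p)=x^TF(x)+\sigma_C(-F(x)-p).$$

This function is jointly convex, and $\psi(x,0)=g(x)$ on $C$. For $x\in X$, Proposition 2(iii) supplies $p$ with

$$\|p\|\le g_1(x),\qquad \psi(x,p)\le(1+\|x\|)\,g_1(x). \tag{9}$$

If $p=0$, take $\tilde x=x$. Assume then that $p\ne0$.

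Suppose that $S$ is bounded, say $S\subseteq\operatorname{int}(\beta\mathcal B)$. By Proposition 4, there is $\rho>0$ such that VI $(F+p',C)$ has a solution $x'\in\beta\mathcal B$ whenever $\|p'\|\le\rho$. Such a solution satisfies $\psi(x',p')=-(p')^Tx'\le\rho\beta$. Take

$$p'=-\rho\frac{p}{\|p\|},\qquad \lambda=\frac{\|p\|}{\rho+\|p\|},\qquad \tilde x=(1-\lambda)x+\lambda x' .$$

Then $(1-\lambda)p+\lambda p'=0$ and $\lambda\le g_1(x)/\rho$. Convexity and (9) give

$$g(\tilde x)\le(1+\|x\|+\beta)\,g_1(x),\qquad \|\tilde x-x\|\le\rho^{-1}(\beta+\|x\|)\,g_1(x).$$

Suppose instead that $C$ is polyhedral. Then so is the epigraph of $\sigma_C$. Hence the conditions $y\in C$, $\sigma_C(-F(y))\le t$ form a finite linear system in $(y,t)$, which is consistent because $S\ne\emptyset$. The pair $(x,\sigma_C(-F(x)-p))$ violates this system by at most a fixed multiple of $\|p\|$.

Hoffman's theorem [12] bounds the distance to the solution set of a consistent finite linear system by a fixed multiple of the violation. So the system has a solution $(\tilde x,t)$ within distance $c\|p\|$ of that pair, where $c$ is independent of $x$. Since $X$ and $g_1(X)$ are bounded, there is $c'$ independent of $x\in X$ with

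$$g(\tilde x)\le\tilde x^TF(\tilde x)+t\le\psi(x,p)+c'\|p\| .$$

Now apply (9). $\square$

## 4 The Main Results

The first theorem identifies the existence of a fully nondegenerate solution with a comparison between two residuals.

**Theorem 1** *Let $C\subseteq R^n$ be closed and convex, let $F:C\to R^n$ be continuous and pseudomonotone, and let $S\neq\emptyset$. The following are equivalent:*

*(a) VI $(F,C)$ has a fully nondegenerate solution.*

*(b) $r\lesssim g_1$ near some solution.*

*If $F$ is monotone, they are also equivalent to:*

*(c) Every point of $\operatorname{ri}S$ is fully nondegenerate, and $r\lesssim g_1$ near each such point.*

*If $F$ is monotone and $C$ is polyhedral, they are also equivalent to:*

*(d) $r\lesssim g_1$ on every bounded subset of $C$.*

The second theorem concerns error bounds for nonlinear problems.

**Theorem 2** *Let $C\subseteq R^n$ be closed and convex, let $F:C\to R^n$ be continuous and pseudomonotone, and let $S\neq\emptyset$.*

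*(i) Let $F$ be locally Lipschitz. Then $\operatorname{dist}(\cdot\mid S)\lesssim g_1$ near some solution if and only if there is a fully nondegenerate solution near which $\operatorname{dist}(\cdot\mid S)\lesssim r$. If $F$ is affine, the last bound holds near every fully nondegenerate solution.*

*(ii) Let $F$ be locally Lipschitz and monotone, and let $C$ be polyhedral. Then $\operatorname{dist}(\cdot\mid S)\lesssim g_1$ on every bounded subset of $C$ if and only if a nondegenerate solution exists and $\operatorname{dist}(\cdot\mid S)\lesssim r$ on every bounded subset of $C$.*

*(iii) If $S$ is bounded and $\operatorname{dist}(\cdot\mid S)\lesssim g$ near $S$, then a nondegenerate solution exists.*

When $C$ is bounded, Proposition 2(i) allows $g_1$ to be replaced by $g$ in both theorems. In particular, Theorem 2(ii) characterizes the global bound (1) for monotone Lipschitz mappings on polytopes.

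The third theorem treats affine mappings and involves only the original gap function.

**Theorem 3** *Let $C\subseteq R^n$ be closed and convex, let $F(x)=q+Mx$ with $M$ positive semidefinite, and let $S\ne\emptyset$. Suppose that $S$ is bounded or $C$ is polyhedral. The following are equivalent:*

*(a) VI $(F,C)$ has a fully nondegenerate solution.*

*(b) $\operatorname{dist}(\cdot\mid S)\lesssim g$ near some solution.*

*(c) $\operatorname{dist}(\cdot\mid S)\lesssim g$ near every point of $\operatorname{ri}S$.*

*(d) $\operatorname{dist}(\cdot\mid\operatorname{aff}S)\lesssim g$ on all of $C$.*

*If $C$ is polyhedral or $S$ is a singleton, they are also equivalent to the global bound (1).*

We organize the proofs in five lemmas. The first establishes sufficiency. It uses the fact, which underlies the identification results of [3], that $\Pi$ is affine near $\bar x-F(\bar x)$.

**Lemma 1** *If $\bar x$ is fully nondegenerate, then $r\lesssim g_1$ near $\bar x$. If in addition $F$ is affine, then $\operatorname{dist}(\cdot\mid S)\lesssim r$ near $\bar x$.*

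**Proof** Let $P_U$ and $P_V$ be the orthogonal projections onto the subspaces of Proposition 1, and note that $F(\bar x)\in V$. Choose $\rho\in(0,1]$ with

$$\bar x+(U\cap\rho\mathcal B)\subseteq\Omega(\bar x),\qquad -F(\bar x)+(V\cap\rho\mathcal B)\subseteq N_C(\bar x). \tag{10}$$

If $\|w-\bar x+F(\bar x)\|\le\rho$, then $\bar x+P_U(w-\bar x)\in\Omega(\bar x)$ and $P_V(w-\bar x)\in N_C(\bar x)$. By (4), $\Pi(w)=\bar x+P_U(w-\bar x)$. Consequently,

$$x-\Pi(x-F(x))=P_V(x-\bar x)+P_UF(x) \tag{11}$$

whenever $\|x-\bar x\|\le\rho/2$ and $\|F(x)-F(\bar x)\|\le\rho/2$.

Take such an $x\in C$, and put $a=P_V(x-\bar x)$ and $b=P_UF(x)$. The second inclusion in (10) gives $F(\bar x)^Ta=F(\bar x)^T(x-\bar x)\ge\rho\|a\|$. Hence $F(x)^Ta\ge\frac\rho2\|a\|$.

Let $z=x-a-\frac\rho2\,b/\|b\|$, omitting the last term if $b=0$. Then $z\in C$ by the first inclusion in (10), and $\|z-x\|\le1$. Therefore

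$$g_1(x)\ge F(x)^T(x-z)\ge\tfrac\rho2(\|a\|+\|b\|)\ge\tfrac\rho2\,r(x).$$

If $F$ is affine, regard it as defined on $R^n$. Then (11) holds on a ball about $\bar x$, and its right side is an affine mapping $L$ with $L(\bar x)=0$. For $x\in C$ in that ball, let $x'$ be the projection of $x$ onto $L^{-1}(0)$. Then $\|x-x'\|\le c\|L(x)\|=c\,r(x)$, where $c$ depends only on $L$. The point $x'$ lies in the same ball, so (11) shows that $x'\in S$. $\square$

The next lemma is the central step. From a nonzero solution $h$ of (3), we construct points $x$ such that the pair $(x,-F(x))$ is displaced from the graph of $N_C$ by about $\varepsilon(h,-h)$. The natural residual detects this displacement to first order, and the truncated gap function does not. A Tikhonov term keeps the points from drifting along $S$.

**Lemma 2** *Let $O$ be an open set that meets $S$. If $r\lesssim g_1$ on $C\cap O$, then $O$ contains a fully nondegenerate solution.*

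**Proof** The set $W=O\cap\operatorname{ri}S$ is nonempty. Let $\bar x\in W$ be given by Proposition 5(i), and let $B$ be a closed ball about $\bar x$ with $S\cap B\subseteq W$.

Suppose that $\bar x$ is not fully nondegenerate. Then (3) has a solution $h$ with $\|h\|=1$. Since $S\subseteq\Omega(\bar x)$, the function $h^Tx$ is minimized over $S$ at $\bar x\in\operatorname{ri}S$. Together with the choice of $\bar x$, this gives

$$h\in T_C(x),\quad F(x)^Th=0,\quad h^T(x-\bar x)=0\qquad\text{for all }x\in S\cap B. \tag{12}$$

*Step 1: the perturbed problems.* Let $\varepsilon_k\downarrow0$ and define

$$F_k(y)=F(\Pi(y+\varepsilon_kh))-\varepsilon_kh+\varepsilon_k(y-\bar x).$$

These mappings are continuous and converge to $F$ uniformly on $C\cap B$. Let $y^k$ solve VI $(F_k,C\cap B)$, and put $x^k=\Pi(y^k+\varepsilon_kh)$. By Proposition 4, we may pass to a subsequence with $y^k\to x'\in S\cap B$. By (12) and Proposition 3,

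$$x^k=y^k+\varepsilon_kh+o(\varepsilon_k). \tag{13}$$

*Step 2: the limit is $\bar x$.* We have $F_k(y^k)^T(y^k-\bar x)\le0$. Also $F(x^k)^T(x^k-\bar x)\ge0$ by (6). Combining these inequalities yields

$$\|y^k-\bar x\|^2\le h^T(y^k-\bar x)+F(x^k)^T\frac{x^k-y^k}{\varepsilon_k}.$$

By (12) and (13), the right side tends to $h^T(x'-\bar x)+F(x')^Th=0$. Thus $x'=\bar x$, and $y^k\in\operatorname{int}B$ for large $k$. For such $k$, the vector $v^k\equiv-F_k(y^k)$ lies in $N_C(y^k)$, and

$$F(x^k)=-v^k+\varepsilon_kh+o(\varepsilon_k). \tag{14}$$

*Step 3: the natural residual.* By (13) and (14), $x^k-F(x^k)=y^k+v^k+o(\varepsilon_k)$. Hence $\Pi(x^k-F(x^k))=y^k+o(\varepsilon_k)$, and (13) gives $r(x^k)/\varepsilon_k\to1$.

*Step 4: the truncated gap.* Let $z^k$ attain the maximum defining $g_1(x^k)$, and pass to a subsequence with $z^k\to z\in C$. Since $F(x^k)^T(x^k-z^k)\ge0$, the limit $z$ lies in $\Omega(\bar x)$. From (14) and $(v^k)^T(z^k-y^k)\le0$ we get

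$$g_1(x^k)\le-(v^k)^T(x^k-y^k)+\varepsilon_kh^T(x^k-z^k)+o(\varepsilon_k).$$

Since $-v^k\to F(\bar x)$, relations (13) and (3) give

$$\limsup_{k\to\infty}\frac{g_1(x^k)}{\varepsilon_k}\le F(\bar x)^Th+h^T(\bar x-z)\le0 .$$

The points $x^k$ eventually lie in $C\cap O$, so Steps 3 and 4 contradict $r\lesssim g_1$. $\square$

The next two lemmas use monotonicity to spread information from one solution to the others.

**Lemma 3** *If $F$ is monotone and some solution $\hat x$ is fully nondegenerate, then so is every $\bar x\in\operatorname{ri}S$.*

**Proof** Let $h$ solve (3) at $\bar x$. We show that it solves (3) at $\hat x$, which forces $h=0$.

By (7) and (4), $N_C(\hat x)\subseteq N_C(\bar x)$, so $h\in T_C(\hat x)$. Proposition 5(ii) gives $F(\hat x)^Th=0$. Thus $h\in K(\hat x)$.

By (7), $-F(\bar x)\in N_C(\hat x)$. By (4), this vector is normal to $C$ at every point of $\Omega(\hat x)$, so $\Omega(\hat x)\subseteq\Omega(\bar x)$. Moreover, $h^Tx$ is minimized over $S$ at $\bar x\in\operatorname{ri}S$, so $h^T\hat x=h^T\bar x$. Therefore $h^T(z-\hat x)\ge0$ for all $z\in\Omega(\hat x)$. $\square$

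The following use of Hoffman's bound is in the spirit of [15, 9].

**Lemma 4** *Let $F$ be monotone, let $C$ be polyhedral, and let $\hat x$ be a nondegenerate solution. Then $r\lesssim g_1$ on every bounded subset of $C$. If $F$ is affine, then (1) holds.*

**Proof** Write $\Omega=\Omega(\hat x)$ and $N=N_C(\hat x)$. Choose $\delta\in(0,1]$ such that $\hat x+\delta h\in C$ for all $h\in T_C(\hat x)\cap\mathcal B$. For such $h$ and for $x\in C$, monotonicity gives

$$F(x)^T(x-\hat x-\delta h)\ge F(\hat x)^T(x-\hat x)-\delta F(x)^Th .$$

The maximum of $-F(x)^Th$ over these $h$ is $\operatorname{dist}(-F(x)\mid N)$. By Hoffman's bound, $\operatorname{dist}(x\mid\Omega)$ is at most a fixed multiple of $F(\hat x)^T(x-\hat x)$ on $C$. Using (5), we obtain $c>0$ such that

$$\operatorname{dist}(x\mid\Omega)+\operatorname{dist}(-F(x)\mid N)\le c\min\{g(x),\,(1+\|x-\hat x\|)\,g_1(x)\} \tag{15}$$

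for all $x\in C$.

By Proposition 1, $\hat x$ is fully nondegenerate, so $\Pi(y+v)=y$ for all $y\in\Omega$ and $v\in N$. Hence $r(x)\le2\|x-y\|+\|F(x)+v\|$ for all such $y$ and $v$. With (15), this proves the first assertion.

The same inequality and (7) show that $S=\{x\in\Omega\mid-F(x)\in N\}$. For affine $F$ this is a finite linear system, so Hoffman's bound and (15) give (1). $\square$

The last lemma works with $g$ directly. Its perturbation contracts the set $C$, which keeps $g$ finite.

**Lemma 5** *If $S$ is bounded and $\operatorname{dist}(x\mid S)\le\gamma g(x)$ for all $x\in C$ near $S$, then a nondegenerate solution exists.*

**Proof** Take $\bar x$ from Proposition 5(i) with $W=\operatorname{ri}S$. By continuity,

$$F(x)^Th=0\quad\text{for all }x\in S,\ h\in K(\bar x). \tag{16}$$

Fix $z\in C$ and $v\in N_C(\bar x)$, and let $\varepsilon_k\downarrow0$ with $\varepsilon_k<1$. Apply Proposition 4 to $F_k(y)=F((1-\varepsilon_k)y+\varepsilon_kz)$, using a ball whose interior contains $S$. Along a subsequence we obtain solutions $y^k$ of VI $(F_k,C)$ with $y^k\to x'\in S$.

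Put $x^k=(1-\varepsilon_k)y^k+\varepsilon_kz$. Since $y^k$ minimizes $y\mapsto F(x^k)^Ty$ over $C$,

$$g(x^k)=\varepsilon_kF(x^k)^T(z-y^k).$$

Since $v^Tx$ is constant on $S$ and $v^T(\bar x-y^k)\ge0$, we have for large $k$

$$\varepsilon_kv^T(\bar x-z)\le v^T(\bar x-x^k)\le\|v\|\operatorname{dist}(x^k\mid S)\le\gamma\|v\|\,g(x^k).$$

Divide by $\varepsilon_k$, pass to the limit and use (7). With $h=z-\bar x$, the result is

$$-v^Th\le\gamma\|v\|\max_{x\in S}F(x)^Th .$$

Both sides are continuous and positively homogeneous in $h$, so this inequality holds for all $h\in T_C(\bar x)$.

For $h\in K(\bar x)$, the right side vanishes by (16). Then $v^Th\ge0$ for every $v\in N_C(\bar x)$, so $-h\in K(\bar x)$. Thus $K(\bar x)$ is a subspace. $\square$

We now assemble the theorems.

**Proof of Theorem 1** Lemmas 1 and 2 give (a) $\Leftrightarrow$ (b). For monotone $F$, Lemmas 3 and 1 give (a) $\Rightarrow$ (c), and (c) $\Rightarrow$ (a) holds because $\operatorname{ri}S\ne\emptyset$. If $C$ is also polyhedral, Lemma 4 gives (a) $\Rightarrow$ (d), and (d) $\Rightarrow$ (b) is trivial. $\square$

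**Proof of Theorem 2** (i) The "if" part and the assertion about affine $F$ follow from Lemma 1. Conversely, let $\operatorname{dist}(\cdot\mid S)\lesssim g_1$ near a solution $x^0$. The function $r$ is locally Lipschitz and vanishes on $S$, so $r\lesssim\operatorname{dist}(\cdot\mid S)$ near $x^0$. With Proposition 2(ii), we obtain an open set $O\ni x^0$ such that

$$r\lesssim\operatorname{dist}(\cdot\mid S)\lesssim g_1\lesssim r\quad\text{on }C\cap O.$$

By Lemma 2, $O$ contains a fully nondegenerate solution, and $\operatorname{dist}(\cdot\mid S)\lesssim r$ near it.

(ii) The "if" part follows from Lemma 4. The "only if" part follows from (i) and Proposition 2(ii).

(iii) This is Lemma 5. $\square$

**Proof of Theorem 3** We establish the implications

$$(a)\Rightarrow(b)\Rightarrow(d)\Rightarrow(c)\Rightarrow(b),\qquad (d)\Rightarrow(a).$$

Theorem 2(i) and $g_1\le g$ give (a) $\Rightarrow$ (b).

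Let (b) hold near $x^0\in S$ with constant $\gamma$. For $x\in C$ and small $t>0$, put $x_t=x^0+t(x-x^0)$. Since $g$ is convex and $g(x^0)=0$,

$$t\operatorname{dist}(x\mid\operatorname{aff}S)=\operatorname{dist}(x_t\mid\operatorname{aff}S)\le\gamma g(x_t)\le\gamma t\,g(x).$$

This proves (d). Near a point of $\operatorname{ri}S$, the distances to $S$ and to $\operatorname{aff}S$ coincide. Hence (d) $\Rightarrow$ (c), and (c) $\Rightarrow$ (b) is trivial.

Assume (d) with a constant $\gamma\ge1$, and fix $\bar x\in\operatorname{ri}S$. For $x\in C$ near $\bar x$, Proposition 6 gives

$$\operatorname{dist}(x\mid S)=\operatorname{dist}(x\mid\operatorname{aff}S)\le\|x-\tilde x\|+\gamma g(\tilde x)\le\gamma\kappa\,g_1(x).$$

So (a) follows from Theorem 2(i).

Finally, (1) always implies (b). It coincides with (d) when $S$ is a singleton, and it follows from (a) by Lemma 4 when $C$ is polyhedral. $\square$

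The following examples account for the restrictions in the theorems.

**Example 1 (ordinary nondegeneracy is not enough).** Let $C$ be the unit disk and $F\equiv(0,1)$. The unique solution $\bar x=(0,-1)$ is nondegenerate, but $\dim\Omega(\bar x)+\dim N_C(\bar x)=1$. On the unit circle, $g(x)=1+x_2=\frac12\|x-\bar x\|^2$, so (1) fails even locally. Since $F$ is constant, the representation of $S$ and the restricted minimum principle sufficiency in [9, Theorem 1(d),(e)] hold trivially. Those two statements therefore cannot be added to Theorem 3.

**Example 2 (the role of Lipschitz continuity).** On the same disk, let $F(x)=(x_1^{1/3},1)$, which is continuous and monotone. Then

$$g(x)=|x_1|^{4/3}+x_2+\sqrt{1+|x_1|^{2/3}}\ge(1+x_2)+(\sqrt2-1)|x_1|\ge(\sqrt2-1)\|x-\bar x\| .$$

So (1) holds, although the unique solution $\bar x=(0,-1)$ is not fully nondegenerate. Thus continuity does not suffice in Theorem 2(i), and the conclusion of Theorem 2(iii) cannot be strengthened to full nondegeneracy.

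**Example 3 (unbounded solution sets).** Let $C=R^2_+$ and $F(x)=(2x_1(1+x_2),\,-x_1^2)$. The Jacobian is positive semidefinite on $C$, so $F$ is monotone. Here $S=\{0\}\times R_+$ and $g=\infty$ on $C\setminus S$, so (1) holds. Every solution is degenerate, because $x_1=F_1(x)=0$ on $S$. Hence $g$ cannot replace $g_1$ in Theorem 1, and boundedness cannot be dropped from Theorem 2(iii).

For an affine counterpart, let $C=\{x\in R^3\mid x_2\ge x_1^2\}$ and $F(x)=(0,x_3,-x_2)$. Then $S=\{(0,0,t)\mid t\ge0\}$, and again $g=\infty$ on $C\setminus S$. The origin is degenerate, and at every other solution $\Omega$ and $N_C$ are both one-dimensional. Hence Theorem 3 fails without its hypothesis that $S$ be bounded or $C$ polyhedral.

**Example 4 (local versus global).** Let $C=([-1,1]\times\{1\})+\mathcal B$ and $F\equiv(0,1)$. Then $S=[-1,1]\times\{0\}$, and the origin is fully nondegenerate. At $x=(1+\sin\theta,\,1-\cos\theta)$ with $\theta>0$ small, we have $g(x)=1-\cos\theta$ and $\operatorname{dist}(x\mid S)\ge\sin\theta$. So $\operatorname{aff}S$ cannot be replaced by $S$ in Theorem 3(d).

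**Example 5 (the role of monotonicity).** Let $C=[0,1]\times[-1,1]$ and $F(x)=(x_1+x_2^2,\,0)$. If $F(x)^T(y-x)\ge0$ then $y_1\ge x_1$, so $F$ is pseudomonotone. Here $S=\{0\}\times[-1,1]$. The solution $(0,\frac12)$ is nondegenerate, while the origin, which lies in $\operatorname{ri}S$, is not. So Theorem 1(c) does not extend to pseudomonotone mappings.

In summary, the truncated gap function is equivalent to the natural residual near some solution exactly when a fully nondegenerate solution exists. One case is not settled here. For unbounded nonpolyhedral $C$ and nonlinear locally Lipschitz $F$, we do not know whether the hypotheses of Theorem 2(iii) force full nondegeneracy.

We close with an application. A solvable linear program and its dual both have weak sharp minima. For strictly feasible semidefinite programs, this can happen only in the two extreme cases for which Lipschitzian bounds are noted in [5].

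**Corollary 1** *Let $\mathcal A$ be a linear mapping from the symmetric $k\times k$ matrices onto $R^m$. Suppose that the programs*

$$\min\{\langle Q,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty: Z\equiv Q-\mathcal A^*y\succeq0\}$$

*are both strictly feasible. The following are equivalent:*

*(i) Near some optimal pair, the distance from a feasible pair $(X,y)$ to the set of optimal pairs is at most a fixed multiple of $\langle Q,X\rangle-b^Ty$.*

*(ii) Some optimal pair has $X\succ0$ or $Z\succ0$.*

*In particular, if $b\ne0$ and $Q$ is not in the range of $\mathcal A^*$, then at least one of the two programs has no set of weak sharp optimal solutions.*

**Proof** Let $C$ be the product of the semidefinite cone and $R^m$, and let

$$F(X,y)=(Q-\mathcal A^*y,\ \mathcal AX-b).$$

This mapping is affine with a skew-symmetric linear part. Its gap function equals $\langle Q,X\rangle-b^Ty$ at feasible pairs and $\infty$ at other points of $C$. Under our hypotheses, both optimal sets are nonempty and bounded and the optimal values agree [22]. So $S$ is the product of the optimal sets, and by Theorem 3, statement (i) holds exactly when a fully nondegenerate solution exists.

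At a solution $(X,y)$, the two relative interior conditions of Proposition 1(iii) hold exactly when $\operatorname{rank}X+\operatorname{rank}Z=k$. In that case, with $j=\operatorname{rank}X$,

$$\dim\Omega+\dim N_C=m+\frac{j(j+1)}2+\frac{(k-j)(k-j+1)}2=m+\frac{k(k+1)}2-j(k-j).$$

This is the dimension of the whole space exactly when $j=0$ or $j=k$. Hence (i) and (ii) are equivalent.

If both programs had weak sharp optimal solutions, adding the two defining inequalities would give (i). But by complementarity, $X\succ0$ forces $Q=\mathcal A^*y$, and $Z\succ0$ forces $X=0$ and hence $b=0$. $\square$
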